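# A Theory of Universal Active Learning with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal universal rate of active learning for every concept class and every upper bound on the distribution of the noise level. This includes bounded noise, Tsybakov noise and the agnostic case. Concept classes fall into five categories, separated by finiteness and by Littlestone, star and VCL trees. In each category the optimal rate is an explicit function of the noise bound, with no logarithmic gaps. Without a noise bound, active learning has exactly the four rates found by Hanneke and Moran (2026) for passive learning. With one, a continuum of rates appears, including power laws, stretched exponentials and $(\log n)/n$.

## 1. Introduction

A learning curve describes how the error of an algorithm decreases on one fixed distribution as it receives more labels. The theory of universal rates, initiated by Bousquet et al. (2021), classifies the best possible learning curves. Hanneke and Moran (2026) extended it to agnostic binary classification, where the optimal rate is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow. They proposed carrying the theory over to other models, among them active learning, in which the learner chooses which examples are labeled.

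We show that active learning improves none of these four rates. However, this conclusion is driven by labels that are almost fair coin flips. To see what active learning gains, one must know how the rate depends jointly on the class and on the amount of noise. We answer this question for all classes and all noise levels.

**Background:** Hanneke, Karbasi, Moran and Velegkas (2024) classified the universal rates of *noiseless* active learning and introduced star trees. They built on Balcan, Hanneke and Vaughan (2010) and Hanneke (2012). With noise, Castro and Nowak (2008) treated thresholds. Hanneke and Yang (2015) gave minimax bounds for VC classes under several standard noise models, with logarithmic gaps. Our results allow infinite VC dimension and arbitrary noise profiles.

**Technical contributions and challenges:** An active learner can approximately query the same point many times (Kääriäinen, 2006; Hanneke and Yang, 2015). But determining every label with high confidence loses logarithmic factors.

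Instead, we query a point only while its labels do not favor the current predictor. This is the restart rule of quickest search (Lai et al., 2011). We show that it samples the predictor's mistakes in proportion to their contribution to the excess risk. A recursion with a cubic loss, inspired by the optimal PAC learner of Hanneke (2016), turns these samples into an optimal learner that needs no knowledge of the noise.

For classes with no infinite star tree, we use a noise-tolerant form of the halving algorithm of Hegedüs (1995). A weighted mutual-information argument gives the matching lower bound.

## 2. Summary of the Main Results

Let $\mathcal X$ be a Polish space and $\mathcal H$ a class of at least three functions $\mathcal X\to\{0,1\}$. As in Bousquet et al. (2021), we assume that $\mathcal H$ has a jointly Borel parametrization by a Polish space.

An *active learner* with budget $n$ reads the instances of an i.i.d. sequence $(X_i,Y_i)\sim P$ and requests at most $n$ of their labels. It may randomize, its decisions are universally measurable, and it halts almost surely with a classifier $\hat h_n$. Writing $\mathrm{er}(h)=P(h(X)\ne Y)$, its learning curve is
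$$\mathcal E(n,P)=\mathbf E\,\mathrm{er}(\hat h_n)-\inf_{h\in\mathcal H}\mathrm{er}(h).$$

Let $\mu$ be the marginal of $P$ on $\mathcal X$, and let $\gamma(x)=|2P(Y=1\mid X=x)-1|$ be the *margin*. A *noise envelope* is a distribution function $F$ on $[0,1]$ with $F(t)>0$ for some $t<1$. It defines the model
$$\mathcal P_F=\{P:\ \mu(\gamma\le t)\le F(t)\text{ for all }t\}.$$
No relation between $P$ and $\mathcal H$ is assumed. The agnostic case is $F\equiv1$.

Call $r$ a *lower bound* if every learner has some $P\in\mathcal P_F$ with $\mathcal E(n,P)\ge r(n)$ infinitely often. Call $R$ *achievable* if one learner has $\mathcal E(n,P)\le CR(cn)$ for every $P\in\mathcal P_F$, where $C,c>0$ may depend on $P$. The optimal rate is:

- **$R$**, if $R$ is achievable and $cR(Cn)$ is a lower bound for some $c,C>0$;
- **$o(R)$**, if one learner has $\mathcal E(n,P)\le o(R(n))$ for every $P\in\mathcal P_F$, and every $r=o(R)$ is a lower bound;
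- **$e^{-o(n)}$**, if $e^{-\psi(n)}$ is achievable for every $\psi=o(n)$, and every learner has some $P\in\mathcal P_F$ and $\psi=o(n)$ with $\mathcal E(n,P)\ge e^{-\psi(n)}$ infinitely often;
- **arbitrarily slow**, if one learner always has $\limsup_n\mathcal E(n,P)\le0$, and every $r\to0$ is a lower bound.

Let $\tau(u)=\sup\{t\in[0,1]:F(t)\le u\}$, with $\sup\emptyset=0$, and put $\tau_k=\tau(2^{-k})$. For real $n>0$ define the *bisection rate*
$$B_F(n)=\frac{2^{-K(n)}}{\sqrt n},\qquad K(n)=\max\Big\{K\ge0:\ \sum_{k=1}^K\tau_k^{-2}\le n\Big\},$$
and the *scanning rate*
$$\Phi_F(n)=\int\varphi_n\,dF,\qquad \varphi_n(t)=\frac1{\sqrt n+nt}.$$
The trees in the next theorem are defined in Section 3.

**Theorem 1.** *For every class $\mathcal H$ and every envelope $F$, the optimal rate of active learning is as follows.*

1. *If $\mathcal H$ is finite, it is $e^{-n}$.*
2. *If $\mathcal H$ is infinite but has no infinite Littlestone tree, it is $e^{-n}$ when $F(t)=0$ for some $t>0$, and $e^{-o(n)}$ otherwise.*
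3. *If $\mathcal H$ has an infinite Littlestone tree but no infinite star tree, it is $B_F$ when $F(0)=0$, and $o(n^{-1/2})$ otherwise.*
4. *If $\mathcal H$ has an infinite star tree but no infinite VCL tree, it is*
   - *$o(1/n)$ when $\int t^{-1}dF<\infty$,*
   - *$\Phi_F$ when $\int t^{-1}dF=\infty$ and $F(0)=0$,*
   - *$o(n^{-1/2})$ when $F(0)>0$.*
5. *If $\mathcal H$ has an infinite VCL tree, it is arbitrarily slow.*

Evaluating the formulas gives the following rates. Tsybakov noise means $F(t)=\min(1,at^\beta)$ with $a\ge1$.

| Noise | Category 2 | Category 3 | Category 4 |
|---|---|---|---|
| agnostic | $e^{-o(n)}$ | $o(n^{-1/2})$ | $o(n^{-1/2})$ |
| Tsybakov, $0<\beta<1$ | $e^{-o(n)}$ | $n^{-(1+\beta)/2}$ | $n^{-(1+\beta)/2}$ |
| Tsybakov, $\beta=1$ | $e^{-o(n)}$ | $1/n$ | $(\log n)/n$ |
| Tsybakov, $\beta>1$ | $e^{-o(n)}$ | $n^{-(1+\beta)/2}$ | $o(1/n)$ |
| $F(t)=\exp(1-t^{-b})$, $b>0$ | $e^{-o(n)}$ | $\exp(-n^{b/(b+2)})$ | $o(1/n)$ |
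| bounded (Massart) | $e^{-n}$ | $e^{-n}$ | $o(1/n)$ |

The scanning rate is attained without knowing $F$. Write $\Phi_P(n)=\int\varphi_n(\gamma)\,d\mu$, which is at most $\Phi_F(n)$ for $P\in\mathcal P_F$. Call $P$ *Bayes-realizable* if $\inf_{\mathcal H}\mathrm{er}$ equals the Bayes risk.

**Theorem 2.** *(a) If $\mathcal H$ has no infinite VCL tree, one learner satisfies $\mathcal E(n,P)\le O(\Phi_P(n))$ for every $P$, and $\mathcal E(n,P)\le o(1/n)$ whenever $\int\gamma^{-1}d\mu<\infty$.*

*(b) If $\mathcal H$ has VC dimension $d$, one learner satisfies $\mathcal E(n,P)\le C\,\Phi_P(n/d)$ for all $n\ge d$ and all Bayes-realizable $P$, with $C$ an absolute constant. For the class of subsets of $\mathbb N$ of size at most $d$, every $F$ and every $n\ge d$, each learner has a Bayes-realizable $P\in\mathcal P_F$ with $\mathcal E(n,P)\ge\Phi_F(n/d)/2000$.*

## 3. Additional Definitions and Notation

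A *cube* of size $k$ consists of $k$ points and all their $2^k$ labelings. A *star* of size $k$ consists of $k$ points and the $k$ labelings obtained from a fixed *center* labeling by flipping one coordinate. The VC dimension of a class is the size of the largest cube whose labelings it realizes. Its *star number* is the size of the largest such star. The center need not be realized. The star number is at least the VC dimension.

Consider infinite trees in which each node holds a cube or a star and has one child for each of its labelings. We say that $\mathcal H$ *has* such a tree if the labelings along every finite path are consistent with some concept.

- In a *Littlestone tree*, all nodes hold cubes of size one.
- In a *star tree*, the nodes at depth $k=1,2,\ldots$ hold stars of size $k$.
- In a *VCL tree*, the nodes at depth $k$ hold cubes of size $k$.

An infinite VCL tree yields an infinite star tree, which yields an infinite Littlestone tree. From depth three on, the points of a node are necessarily distinct from each other and from the points of its ancestors.

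Write $\mathrm{exc}(h)=\int_{\{h\ne h^\star\}}\gamma\,d\mu$ for the excess risk over a Bayes classifier $h^\star$. The distance between two classifiers is the $\mu$-mass of their disagreement. We use the following known results.

- **(F1)** Passive learners achieve the following on all distributions: $e^{-n}$ for finite classes; any given $e^{-\psi(n)}$ with $\psi=o(n)$ for classes with no infinite Littlestone tree; and $o(n^{-1/2})$ for classes with no infinite VCL tree (Hanneke and Moran, 2026).
- **(F2)** If $\mathcal H$ has no infinite VCL tree and $P$ is Bayes-realizable, some Bayes classifier $h^\star$ satisfies $\inf_{h\in\mathcal H}\mu(h\ne h^\star)=0$ (Hanneke and Moran, 2026, Section 5). We always use this $h^\star$. Finite i.i.d. samples labeled by it are almost surely consistent with $\mathcal H$.
- **(F3)** Some passive learner has $\mathbf E\,\mathrm{exc}(\hat h_n)\to0$ for every $P$ (Hanneke et al., 2021).

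## 4. Exponential and Near-Exponential Rates

**Theorem 3.** *Items 1 and 2 of Theorem 1 hold.*

**Proof.** The upper bounds follow from (F1), except for the rate $e^{-n}$ in item 2. That rate follows from Theorem 9 below, because $K(n)=\Omega(n)$ when $F$ vanishes near zero.

For the exponential lower bound, choose $t\in(0,1)$ with $F(t)>0$. Since $|\mathcal H|\ge3$, two concepts agree at some $x'$ and differ at some $x$. Give $x$ mass $F(t)$ and margin $t$, and put the remaining mass on $x'$ without noise. Each label changes the likelihood ratio between the two targets by at most $\lambda=(1+t)/(1-t)$. So under one target the learner errs at $x$ with probability at least $\lambda^{-n}/2$. One of the two targets serves for infinitely many $n$.

Now let $\mathcal H$ be infinite and $F(t)>0$ for all $t>0$. There are pairs $(x_i,y_i)$ and concepts $h_i$ with $h_i(x_j)=y_j$ for $j<i$ and $h_i(x_i)\ne y_i$ (Hanneke, 2024). Give $x_i$ mass $2^{-i}$ and margin $\gamma_i=\max(\tau_{i-1},1/i)$, which decreases to zero. Let $P_0$ have Bayes labels $(y_j)$, and let $P_i$ have Bayes classifier $h_i$. These distributions are Bayes-realizable and belong to $\mathcal P_F$.

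We may assume that the learner is consistent under each $P_i$, since otherwise the claim is immediate. Then $\{\hat h_n(x_i)\ne y_i\}$ eventually has $P_i$-probability at least $1/2$. Opposite labels of margin $\gamma\le1/2$ have KL divergence at most $4\gamma^2$. For large $i$, the transcripts under $P_i$ and $P_0$ therefore have divergence at most $4n\gamma_i^2$. By data processing, the event has $P_0$-probability at least $\frac14e^{-8n\gamma_i^2}$. Hence $\liminf_n n^{-1}\ln\mathcal E(n,P_0)\ge-8\gamma_i^2$. Letting $i\to\infty$ gives $\mathcal E(n,P_0)=e^{-o(n)}$. ∎

## 5. Supporting Lemmas

The first lemma assembles finite hard problems into one distribution. Fix a nonempty family of nonempty finite labeled sets consistent with $\mathcal H$, called *states*. A *gadget* for a state consists of finitely many new points with fixed masses, and finitely many *alternatives*. Each alternative assigns margins and Bayes labels to the new points, so that these labels and the old state are contained in a state.

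The gadget *fits below* $u$ if there is $u'>0$ with the following property. Under each alternative, its points can be assigned disjoint subsets of $(u',u]$, of lengths equal to their masses, on which $\tau$ is at most their margins.

**Lemma 4.** *Let $r(n)>0$. Suppose that for every state, every $u\in(0,1/2]$ and all large $n$, there is a gadget fitting below $u$ on which every procedure with $n$ queries has expected excess risk at least $2r(n)$ under some alternative. Then $r$ is a lower bound.*

**Proof.** Fix a learner. Let $P_0$ be the point mass at a labeled point $(x_0,y_0)$ of some state, and let $u_0=1/2$.

At stage $k$, take $n_k>n_{k-1}$ and a gadget fitting below $u_{k-1}$, and move the required mass from $x_0$ to it. The unlabeled data and the labels outside the gadget do not depend on the alternative. So some alternative gives a distribution $P_k$ with $\mathbf E\,\mathrm{exc}(\hat h_{n_k})\ge2r(n_k)$.

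The learner halts almost surely, so this expectation is continuous at $P_k$ in total variation. Choose a positive $u_k\le\min(u',2^{-k})$ such that it stays above $r(n_k)$ within distance $u_k$ of $P_k$.

Later stages move mass at most $u_k$, so the limit $P$ satisfies all these inequalities. It is Bayes-realizable because every state is consistent with $\mathcal H$. Its margin can be coupled to dominate $\tau(U)$ for a uniform $U$, and $\tau(U)$ has distribution function $F$. Thus $P\in\mathcal P_F$. ∎

The next two lemmas reduce the upper bounds to finite problems. In both, $\mathcal H$ has no infinite VCL tree and "dimension" means VC dimension. If $\mathcal H$ has no infinite star tree, they also hold with "dimension" meaning star number.

A *pattern class* is a set of finite labeled sequences closed under subsequences and permutations. It is *good* if it almost surely contains every finite i.i.d. sample labeled by $h^\star$. The construction below adapts the pattern avoidance of Bousquet et al. (2021).

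**Lemma 5.** *For each $b$ there are $D_b\in[2,\infty)$ and a universally measurable assignment of a pattern class to each unlabeled batch in $\mathcal X^b$, with two properties.*

1. *For any finite list of batches, the sequences lying in at least half of their classes form a class of dimension at most $D_b$.*
2. *If $P$ is Bayes-realizable and $b\ge b^\star(P)$, a batch drawn from $\mu^b$ gives a good class with probability at least $3/4$.*

**Proof.** Consider the following game. In round $k$, the first player presents a cube (respectively, a star) of size $k$, and the second replies with one of its labelings. The second player wins once her replies are inconsistent with $\mathcal H$. Her winning set is coanalytic and finitely decidable, and she has finitely many moves in each round. In such a game one player has a universally measurable winning strategy (Bousquet et al., 2021, Theorem B.1). A winning strategy for the first player would give an infinite tree, so the second player has one. Fix it.

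A position after $k-1$ rounds defines a pattern class: the sequences that contain, in no order, the strategy's reply to a possible $k$th move. This class has dimension less than $k$. Assign to a batch the union of these classes over all positions with $k\le b$ whose points come from the batch. The number of such positions is bounded by some $N_b$.

Suppose the majority class realizes a cube or star of size $m$. By averaging, the class of a single position contains a $1/(2N_b)$ fraction of its labelings. For a cube, Sauer's lemma gives $2^m\le2N_b(m+1)^b$. For a star, restricting to the flipped coordinates gives $m\le2N_bb$. This proves the first property.

If the class of a position is not good, then with positive probability $k$ random points carry a move whose reply agrees with $h^\star$. An infinite i.i.d. sequence almost surely supplies such points. Play this move and repeat. By (F2) the replies stay consistent with $\mathcal H$, so the process must stop at a good position. For large $b$, this happens within the first $b$ points with probability at least $3/4$. ∎

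A *finite problem* consists of a finite domain, a known distribution, a known class $V$, an unknown target in $V$, and unknown margins. A query at a point of margin $\gamma$ returns the target's label with probability $(1+\gamma)/2$, independently each time. An algorithm is *$N$-bounded* if it makes at most $N$ draws, each conditioned on a set of mass at least $1/N$, and at most $N$ queries, all at drawn points.

The following reduction combines the relabeling method of Hopkins et al. (2022) with the discretization of Hanneke and Yang (2015).

**Lemma 6.** *Given $b$, $N$ and a measurable set $A$, a learner can construct without labels a finite partition of $\mathcal X$ refining $\{A,A^c\}$, a distribution $\hat\mu$ on its cells, and a class $V$ on its cells of dimension at most $D_b$. It can then run any $N$-bounded algorithm at a cost of one label per query.*

*If $P$ is Bayes-realizable and $b\ge b^\star(P)$, then outside an event of probability $1/N$ the run coincides with a run on a finite problem with target $\tilde h\in V$ and margins $\tilde\gamma$, where*
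$$\mu(\tilde h\ne h^\star)\le\frac1N,\qquad\sum_c|\hat\mu(c)-\mu(c)|\le\frac1N,\qquad\tilde\gamma(c)\ge\mathbf E[\gamma(X)\mid X\in c].$$
*In particular, on any union of cells, the true excess risk of the output is at most its excess risk in the finite problem plus $2/N$.*

**Proof.** Let $\zeta=N^{-4}/20$. Take enough batches that their majority class $W$ is good with probability at least $1-\zeta$.

When $W$ is good, its one-inclusion predictor, trained on $m$ points labeled by $h^\star$, has expected distance at most $D_b/(m+1)$ from $h^\star$ (Haussler et al., 1994; see Bousquet et al., 2021, for pattern classes). Draw $m\ge D_b/\zeta$ points and train it on all $2^m$ labelings. The best resulting classifier $f$ satisfies $\mathbf E\mu(f\ne h^\star)\le2\zeta$. Partition $\mathcal X$ according to these classifiers and $A$. Let $M$ bound the number of cells.

Draw at least $M/\zeta$ fresh points, and represent each cell by the first one that falls in it. Let $V$ consist of the labelings of the representatives that lie in $W$, with label zero on unrepresented cells. If there are none, let $V=\{0\}$. Let $\tilde h$ be the labeling induced in this way by $h^\star$. It almost surely lies in $V$ when $W$ is good.

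A cell $c$ has a representative in $\{f\ne h^\star\}$ with probability at most $\mu(f\ne h^\star\mid c)$. The expected unrepresented mass is at most $\zeta$. As $f$ is constant on cells, $\mathbf E\mu(\tilde h\ne h^\star)\le5\zeta$. Let $\hat\mu$ be the empirical distribution of a further sample, large enough that its expected $\ell_1$ error is at most $\zeta$.

Answer a query at $c$ with the label of the next fresh point in $c$. Define the ideal answer to be the same, except that it is $\tilde h(c)$ when the point lies in $\{\tilde h\ne h^\star\}$. The ideal answers have target $\tilde h$ and the stated margins. Since $\hat\mu$ is unbiased, each drawn cell satisfies $\mathbf E\mu(\tilde h\ne h^\star\mid c)\le5N\zeta$. Hence some real answer differs from its ideal answer with probability at most $5N^3\zeta$. Markov's inequality and a union bound finish the proof. ∎

The last lemma removes the need to know $b$. Define
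$$\Psi_P(T)=\sup_{t>0}\ 2t\,\mu(\gamma\le2t)\,e^{-Tt^2/8}.$$

**Lemma 7.** *For any learners $\mathbb A_1,\mathbb A_2,\ldots$ there is one learner such that, for all $P$ and all $j$ with $n_j=\lfloor n/2^{j+1}\rfloor\ge1$,*
$$\mathbf E\,\mathrm{exc}(\hat h_n)\le C_j\big(\mathbf E\,\mathrm{exc}(\mathbb A_j(n_j))+\Psi_P(n_j)+e^{-n}\big).$$
*Moreover:*

1. *$\Psi_P(T)\le C\,\Phi_P(T)$;*
2. *$\Psi_P(T)=o(1/T)$ if $\int\gamma^{-1}d\mu<\infty$;*
3. *$\Psi_P(32n)\le2B_F(n)$ if $P\in\mathcal P_F$.*

**Proof.** To compare $f$ and $g$, label $T$ points of $A=\{f\ne g\}$ and keep the classifier with fewer mistakes. Give up after reading $\lceil Te^n\rceil$ points. By Markov's inequality, giving up costs at most $e^{-n}$ in expectation.

Let $t$ be the average margin on $A$. Then $\mu(A)\le2\mu(\gamma\le2t)$, and the two excess risks differ by at most $t\mu(A)$ and sum to at least $t\mu(A)$. If one exceeds three times the other, they differ by at least $t\mu(A)/2$. Hoeffding's inequality then bounds the probability of a wrong choice by $e^{-Tt^2/8}$. So the winner has expected excess risk at most
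$$3\min(\mathrm{exc}(f),\mathrm{exc}(g))+\Psi_P(T)+e^{-n}.$$
Run each $\mathbb A_j$ with $n_j$ labels. Going from the last index to the first, compare its output with the current winner using $n_j$ labels. Iterating the displayed bound proves the main inequality.

Item 1 follows from $\Phi_P(T)\ge\mu(\gamma\le2t)/(\sqrt T+2Tt)$. Under the hypothesis of item 2, $\mu(\gamma\le t)=o(t)$ as $t\to0$, which gives that item.

For item 3, let $K=K(n)$ and let $k\le K$ be the largest index with $\tau_k>2t$, or zero if there is none. Then $K-k\le4nt^2$, so $\mu(\gamma\le2t)\le2^{-k}\le2^{-K+4nt^2}$. Finally, $t\,(2/e)^{4nt^2}\le te^{-nt^2}\le n^{-1/2}$. ∎

We always include the learner of (F3) among the $\mathbb A_j$. If $P$ is not Bayes-realizable, $\mathcal E(n,P)$ is then eventually negative. As in Hanneke and Moran (2026), we may therefore assume in all upper bounds that $P$ is Bayes-realizable.

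## 6. Bisection Rate Lower Bound

**Theorem 8.** *Suppose $\mathcal H$ has an infinite Littlestone tree. If $F(0)=0$, then $B_F(200n)/64$ is a lower bound. If $F(0)>0$, then every $r=o(n^{-1/2})$ is a lower bound.*

**Proof.** Restrict $\mathcal H$ to the countably many points of the tree and take its pointwise closure. Distinct branches give distinct elements, so the closure is uncountable and contains a nonempty perfect set. Let the states be the nonempty finite labelings consistent with this perfect set.

The members of the perfect set that extend a state again form a perfect set, and so have infinite Littlestone dimension. Any such class contains, for every $m$, points $z_1,\ldots,z_m$ and functions with $h_i(z_j)=\mathbb 1[j\ge i]$. This is a theorem of Shelah; see Alon et al. (2019). Gadgets may therefore use arbitrarily large sets of thresholds.

If $F(0)>0$, use one point of mass $p=\min(u,F(0))/2$ and margin $1/(4\sqrt n)$, with its two labels as alternatives. By Pinsker's inequality, the excess risk is at least $p/(16\sqrt n)$ under one of them. Lemma 4 applies.

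Now let $F(0)=0$. Choose $k_0$ with $2^{-k_0}\le u$. Put $m=200n$, $K=K(m)$ and $L=K+2-k_0$. Use thresholds on $\{0,1\}^L$ in lexicographic order, with mass $2^{-K-3}$ on each point. Under the alternative $\theta\in\{0,1\}^L$, the point $x$ has Bayes label $\mathbb 1[x\ge\theta]$. Its *level* $\ell$ is the length of its common prefix with $\theta$, and its margin is
$$\gamma_\ell=\max(\tau_{k_0+\ell},\,m^{-1/2}).$$
The points of level $\ell$ fit into $(2^{-k_0-\ell-1},2^{-k_0-\ell}]$, so the gadget fits below $u$. By the definition of $K$, for large $n$,
$$\sum_{\ell<L}\gamma_\ell^{-2}\ge m-\sum_{k<k_0}\tau_k^{-2}\ge100n.$$

Take $\theta$ uniform, fix the procedure's randomness, and let $Y_1,\ldots,Y_n$ be its answers. Consider
$$J=\sum_{\ell<L}\gamma_\ell^{-2}\,I(\theta_{\ell+1};Y_{\le n}\mid\theta_{\le\ell}).$$
Expand $J$ by the chain rule over queries. Condition on $Y_{<i}$, which determines the next query $x$.

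The indices with $\gamma_\ell>1/2$ together contribute at most $4I(\theta;Y_i)\le4\ln2$.

Suppose $\gamma_\ell\le1/2$. If $\theta_{\le\ell}\ne x_{\le\ell}$, then $\theta_{\le\ell}$ determines the law of $Y_i$, and the conditional information is zero. Otherwise, the two laws of $Y_i$ given $\theta_{\ell+1}$ both have mean within $\gamma_\ell/2$ of $1/2$, so their divergence is at most $6\gamma_\ell^2$. Mutual information is at most the average divergence from any fixed reference law. Use the law given $\theta_{\ell+1}=x_{\ell+1}$ as reference. Index $\ell$ then contributes at most six times the conditional probability that $x$ has level exactly $\ell$. These probabilities sum to at most one.

Thus $J\le9n$. If the procedure identified $\theta$ with probability at least $3/4$, Fano's inequality would make each information term at least $0.13$, giving $J\ge13n$. So it mislabels some point with probability at least $1/4$. Its excess risk is at least $\frac14\,2^{-K-3}m^{-1/2}=B_F(m)/32$. Apply Lemma 4. ∎

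## 7. Bisection Rate Upper Bound

**Theorem 9.** *If $\mathcal H$ has no infinite star tree, then $B_F$ is achievable.*

We first work in a finite problem with distribution $\mu$, target $h^\star$, margins $\gamma$ and star number at most $s$. Constants in this section may depend on $s$. The first lemma is essentially due to Hanneke and Yang (2015).

**Lemma 10.** *If all members of $V'\subseteq V$ lie within distance $r$ of a classifier $g$, then the set $\Delta$ where some member differs from $g$ has mass at most $4sr$.*

**Proof.** For each $x\in\Delta$ choose $h_x\in V'$ with $h_x(x)\ne g(x)$. Draw $m=\lceil1/(2r)\rceil$ points. Call a drawn point $x\in\Delta$ isolated if $h_x$ agrees with $g$ on all the other draws. The isolated points form a star, and their expected number is at least $m\mu(\Delta)/2$. ∎

**Lemma 11.** *Let $r<1$ and $r\le r'$. Suppose that $V'\subseteq V$ contains $h^\star$ and lies in a ball of radius $r'$, and that $\mu(\gamma<t)\le r/1000$. Then $O\big(t^{-2}\log\frac{2r'}{r\delta}\big)$ queries suffice to return a member of $V'$ that, with probability at least $1-\delta$, is within distance $r$ of $h^\star$.*

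**Proof.** A class of VC dimension at most $s$ has $\epsilon$-covers of size $(2/\epsilon)^{O(s)}$ under every distribution (Haussler, 1995). Applying this on the set $\Delta$ of Lemma 10 gives an $(r/1000)$-cover $\mathcal N\subseteq V'$ with $\log|\mathcal N|=O(\log(2r'/r))$. Let $h^\circ\in\mathcal N$ be closest to $h^\star$. Give each member of $\mathcal N$ weight $w(h)=1$.

In each round, let $f$ be the weighted majority vote and draw a sample $U$ of $\lceil1/r\rceil$ points. Choose a minimal $S\subseteq U$ such that every $h\in\mathcal N$ that differs from $f$ on $U$ differs from it on $S$. By minimality $S$ is a star with center $f$, so $|S|\le s$. Query each point of $S$ a total of $O(t^{-2})$ times and take majorities. Halve the weight of each hypothesis that contradicts some majority.

Call the round *clean* if $h^\circ=h^\star$ on $U$ and all majorities agree with $h^\star$. Since $|U|\le2/r$, the constants can be chosen so that a round is clean with probability at least $199/200$.

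Let $Z=\sum_hw(h)/w(h^\circ)\ge1$. Let $Z'$ be the same sum over the *far* hypotheses, those at distance more than $r$ from $h^\star$. In any round, $ZZ'$ grows by at most a factor of four. In a clean round neither factor grows, and there are two cases.

- If some majority contradicts $f$, then $Z$ is multiplied by at most $3/4$.
- Otherwise $h^\circ=f$ on $S$, and so $f=h^\circ=h^\star$ on $U$. Then $Z'$ is multiplied by $1-\xi/2$, where $\xi$ is the weighted fraction of far hypotheses that differ from $h^\star$ on $U$.

In both cases $ZZ'$ is multiplied by at most $1-\xi/4$. Since $\mathbf E\xi\ge1-1/e$, its expectation contracts by a factor of $0.9$ per round. After $R$ rounds, $\mathbf P(Z'\ge1)\le|\mathcal N|^2\,0.9^R$. When $Z'<1$ the heaviest hypothesis is not far, and we return it. ∎

**Proof of Theorem 9.** Let $K=K(n)$. Apply Lemma 6 with $N=e^{Cn}$ for a large constant $C$. In a cell with $\tilde\gamma<\tau_k/2$, at least half the mass has true margin below $\tau_k$. Hence the finite problem satisfies
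$$\mu(\gamma<\tau_k/2)\le2^{1-k}+1/N\le2^{2-k}\qquad(k\le K).$$

Let $J=\lceil\log_4n\rceil$. Let $k_j$ count the indices $1\le k\le K$ with $\tau_k\ge2^{-j}$, so that $k_{-1}=0$ and $k_J=K$. Put
$$r_j=4000\cdot2^{-k_j},\qquad\epsilon_j=2^{-j}r_j,\qquad\delta_j=4^{j-J-1}r_J/r_{j-1}.$$
Starting from $V_{-1}=V$, perform the following two steps for $j=0,\ldots,J$.

1. Apply Lemma 11 to $V_{j-1}$ with $r=r_j$, $r'=r_{j-1}$, $t=2^{-j-1}$ and $\delta=\delta_j$, obtaining $g_j$. If $r_j\ge1$, take any $g_j\in V_{j-1}$. Let $V'$ consist of the members of $V_{j-1}$ within distance $r_j$ of $g_j$.
2. Let $\Delta$ be the set of Lemma 10 for $V'$ and $g_j$. If $\mu(\Delta)\le\epsilon_j$, put $V_j=V'$. Otherwise label $O(4^j\log(1/\delta_j))$ draws from $\mu(\cdot\mid\Delta)$. Since $\mu(\Delta)\le4sr_j$, uniform convergence gives estimates of all risk differences in $V'$ to accuracy $\epsilon_j$, with probability at least $1-\delta_j$. Let $V_j$ contain the members whose estimate is within $\epsilon_j$ of the best.

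Return any member of $V_J$. The algorithm is $N$-bounded. As long as no step has failed, $V_j$ contains $h^\star$ and all its members have excess risk at most $2\epsilon_j$. The sets $V_j$ are nested, so considering the first failure gives
$$\mathbf E\,\mathrm{exc}\le2\epsilon_J+\sum_{j=0}^J4\delta_j\epsilon_{j-1}=O(\epsilon_J)=O(B_F(n)).$$
The number of queries is of order
$$\sum_{j=0}^J4^j(J-j+1+K-k_{j-1})=O\Big(4^J+\sum_{i=0}^J4^i(k_i-k_{i-1})\Big)=O\Big(n+\sum_{k=1}^K\tau_k^{-2}\Big)=O(n).$$
Rescale $n$ to meet the budget, and combine the learners for all $b$ by Lemma 7. The additive terms are absorbed by item 3 of that lemma and by $B_F(n)\ge e^{-2n}$. ∎

Together with (F1) and Theorem 8, this proves item 3 of Theorem 1.

## 8. Scanning Rate Lower Bound

The hard problem is to find the flipped point of a star. To obtain the exact rate, the star must contain points of every noise level at once.

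**Lemma 12.** *Let $\kappa$ be a nonzero measure on $[0,1]$ of mass at most one, and put $\epsilon=\frac1{100}\int\varphi_n\,d\kappa$. By raising margins and discarding mass, $\kappa$ can be split into finitely many points with masses $\mu_i$ and margins $\gamma_i$, where $\mu_i\gamma_i=\epsilon$, so that the following holds. If one point of a known center labeling is flipped according to a suitable prior, no procedure with $n$ queries identifies it with probability more than $1/2$.*

**Proof.** Round each $t$ up to the least power of two $\gamma\ge\max(t,n^{-1/2})$. Then $1/\gamma\ge n\varphi_n(t)/2$. If mass $m_\gamma$ is rounded to $\gamma$, form $\lfloor m_\gamma\gamma/\epsilon\rfloor$ points of mass $\epsilon/\gamma$. This gives
$$\Gamma:=\sum_i\gamma_i^{-2}\ge\frac1\epsilon\sum_\gamma\frac{m_\gamma}\gamma-\frac{4n}3\ge48n.$$
Use the prior $\pi_i=\gamma_i^{-2}/\Gamma\le1/48$.

Let $N_i$ be the expected number of queries to point $i$ when nothing is flipped. Flipping $i$ changes the law of the transcript by at most $(2\gamma_i^2N_i)^{1/2}$ in total variation. For $\gamma_i\le1/2$ this is Pinsker's inequality. For $\gamma_i=1$ it holds because the two runs agree until $i$ is queried. By Jensen's inequality, the success probability is at most $1/48+(2n/\Gamma)^{1/2}<1/2$. ∎

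**Theorem 13.** *If $\mathcal H$ has an infinite star tree, every $r=o(1/n)$ is a lower bound. If in addition $F(0)=0$ and $\int t^{-1}dF=\infty$, then $\Phi_F(n)/800$ is a lower bound. If $\mathcal H$ has an infinite VCL tree, every $r\to0$ is a lower bound.*

**Proof.** Let the states be the labelings along finite paths of the tree. Apply Lemma 12 to the image under $\tau$ of Lebesgue measure on $(u',u]$, and place its points in a sufficiently deep node. This gadget forces excess risk at least
$$\frac1{200}\int_{u'}^u\varphi_n(\tau(v))\,dv.$$
The integral is at least $(u-u')/(2n)$, which gives the first claim by Lemma 4.

The integral is also at least $\Phi_F(n)-1/(n\tau(u))-u'/\sqrt n$. Under the additional hypotheses, $\tau(u)>0$ and $n\Phi_F(n)\to\infty$. So it exceeds $\Phi_F(n)/2$ for large $n$ and a sufficiently small $u'$ depending on $n$. This gives the second claim.

In a VCL tree, use a noiseless cube of $2n$ points, each of mass $u/(4n)$. At least $n$ of them are not queried, which forces excess risk at least $u/8$. ∎

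Together with (F3), this proves item 5 of Theorem 1.

## 9. Scanning Rate Upper Bound

### 9.1 Finite Problems of Bounded VC Dimension

Fix a finite problem whose class has VC dimension at most $d$, where $d\ge1$. Write $\Phi(T)=\int\varphi_T(\gamma)\,d\mu$. Note that $\Phi(1)\ge1/2$, and that $\Phi(T/\rho)\le\rho\,\Phi(T)$ for $\rho\ge1$.

**Theorem 14.** *An algorithm that does not know the margins, and makes at most $n$ draws and $n$ queries, achieves $\mathbf E\,\mathrm{exc}\le C\,\Phi(n/d)$ for an absolute constant $C$.*

Let $d\nu=\frac\gamma{1+\gamma}\,d\mu$. For a loss $w(x,y)\in[0,1]$, put $L(w)=\int w(x,h^\star(x))\,d\nu$.

The procedure $\mathrm{Scan}(w,T)$ runs independent trials. A trial draws $x\sim\mu$ and a uniform label $y$. With probability $1-w(x,y)$ it ends after one unit of time. Otherwise it queries $x$ once per unit of time, until the answers against $y$ outnumber those for $y$. The procedure stops after $T$ units and returns the pair $(x,y)$ that occupies the last unit.

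**Lemma 15.** *If $L(w)>0$, the output of $\mathrm{Scan}(w,T)$ can be coupled to equal $(x,h^\star(x))$, where $x$ has law $w(x,h^\star(x))\,d\nu/L(w)$, except with probability $3\Phi(T)/L(w)$.*

**Proof.** Let the trials run without a time limit, and let $\ell$ be the length of a trial. If $y\ne h^\star(x)$, the trial ends almost surely. If $y=h^\star(x)$, the gambler's ruin formula shows that the querying continues forever with probability $2\gamma/(1+\gamma)$. So a trial is endless with probability $L(w)$, and the first endless trial has exactly the stated law.

When $y\ne h^\star(x)$, Wald's identity gives $\mathbf E[\ell\mid x,y]\le1/\gamma$. Comparison with the symmetric walk gives $\mathbf P(\ell>i\mid x,y)\le(i+1)^{-1/2}$. When $y=h^\star(x)$, each terminating path is no more likely than it is under the opposite drift. In both cases,
$$\mathbf E[\min(\ell,T)\,\mathbb 1_{\ell<\infty}\mid x,y]\le\min(1/\gamma,2\sqrt T)\le3T\varphi_T(\gamma).$$
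The truncated lengths of the trials before the first endless one therefore have expected sum at most $3T\Phi(T)/L(w)$. If this sum is less than $T$, Scan returns the endless trial. Apply Markov's inequality. ∎

For a soft predictor $p$ with values in $[0,1]$, use the loss
$$w_p(x,y)=\big(|p(x)-y|-\tfrac14\big)_+^3,$$
and write $L(p)=L(w_p)$. Rounding $p$ at $1/2$ gives a classifier with excess risk at most $128L(p)$.

Scan can also compare two predictors $p$ and $p'$. Each trial uses the loss of one of them, chosen at random, and we discard the one used in the returned trial. The first endless trial uses $p$ with probability $L(p)/(L(p)+L(p'))$. By the proof of Lemma 15, the winner satisfies
$$\mathbf EL(\text{winner})\le2\min(L(p),L(p'))+6\Phi(T).\tag{1}$$

**Proof of Theorem 14.** Set $q=128$, $\delta=2^{-q}q^{-3}$ and $T_j=256^j$. By the VC theorem, choose $m=O(d)$ so that $m$ i.i.d. points estimate the masses of all sets $\{h\ne h^\star\}$ to within $\delta$, with probability at least $1-\delta/2$.

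Let $\mathrm{Learn}(V,0)$ return any member of $V$. For $j\ge1$, define $\mathrm{Learn}(V,j)$ as follows, starting from $V_1=V$.

1. For $i=1,\ldots,q$, compute $p_i=\mathrm{Learn}(V_i,j-1)$ and call $\mathrm{Scan}(w_{p_i},T_j)$ a total of $m$ times. Let $V_{i+1}$ contain the members of $V_i$ that contradict at most $\delta m$ of the returned pairs. If there are none, put $V_{i+1}=V_i$.
2. Choose a winner among $p_1,\ldots,p_q$ by successive comparisons with budget $T_j$. Compare it with $\bar p=\frac1q\sum_ip_i$ in the same way, and return the result.

The output lies in the convex hull of $V$. The time used satisfies $Q_j\le qQ_{j-1}+q(m+1)T_j$, so $Q_j=O(dT_j)$.

We prove by induction that, whenever $h^\star\in V$, the output has $\mathbf EL\le B\,\Phi(T_j)$ for an absolute constant $B\ge2$. The case $j=0$ follows from $\Phi(1)\ge1/2$. For the inductive step, abbreviate $\Phi=\Phi(T_j)$.

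Call round $i$ *small* if $L(p_i)\le6\Phi/\delta^2$. Otherwise let $\lambda_i$ be the law in Lemma 15, and call the round *productive* if $h^\star\in V_{i+1}$ and $\lambda_i(h\ne h^\star)\le3\delta$ for every $h\in V_{i+1}$.

Suppose $h^\star\in V_i$ and the round is not small. Each call to Scan misses its ideal sample with probability at most $\delta^2/2$. By Markov's inequality, at most $\delta m$ calls miss, except with probability $\delta/2$. By the choice of $m$, the round is productive with conditional probability at least $1-\delta$.

Suppose all rounds are productive, and let $v_i=(|p_i-h^\star|-\frac14)_+$. For $i'>i$, the predictor $p_{i'}$ is a mixture of members of $V_{i+1}$, so $\lambda_i(v_{i'}>0)\le12\delta$. Separating the last positive term of the sum gives, pointwise,
$$\Big(\sum_iv_i\Big)^3\le4\sum_iv_i^3+4q^2\sum_{i<i'}v_i^3\,\mathbb 1[v_{i'}>0].$$
Integrating against $\nu$ and using convexity of the positive part,
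$$L(\bar p)\le\frac{4+48q^3\delta}{q^3}\sum_iL(p_i)\le\frac8{q^3}\sum_iL(p_i).\tag{2}$$
Thus $q$ recursive calls reduce the loss by a factor of order $q^2$, which is the purpose of the cubic loss.

Let $G_i$ be the event that all rounds before $i$ are productive. On $G_i$ we have $h^\star\in V_i$, so the inductive hypothesis gives $\mathbf E[L(p_i)\mathbb 1_{G_i}]\le256B\Phi$.

Put $Y=\min(L(\bar p),2^q\min_iL(p_i))$. By (1), the output has expected loss at most $2\mathbf EY+O(\Phi)$. Either all rounds are productive, or the first unproductive round is small, or that round suffers a failure of conditional probability at most $\delta$. Using (2) in the first case,
$$\mathbf EY\le\Big(\frac8{q^2}+q2^q\delta\Big)256B\Phi+\frac{6\cdot2^q}{\delta^2}\Phi\le\frac B4\Phi+O(\Phi).$$
The implied constants do not depend on $B$, so a large $B$ closes the induction.

Finally, take the largest $j$ allowed by the bound on $Q_j$ and round the output. Then $T_j=\Omega(n/d)$, which proves the theorem. ∎

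### 9.2 Proof of Theorem 2

Apply Lemma 6 with $N=\lceil e^n\rceil$, and run Theorem 14 on $\hat\mu(\cdot\mid A)$. If $\hat\mu(A)<1/N$, predict arbitrarily. The function $\varphi_T$ is convex and decreasing. So for $b\ge b^\star(P)$ and $n\ge D_b$, Jensen's inequality on each cell shows that the output $g$ satisfies
$$\mathbf E\int_{A\cap\{g\ne h^\star\}}\gamma\,d\mu\le C\int_A\varphi_{n/D_b}(\gamma)\,d\mu+Ce^{-n}.\tag{3}$$
Let $\mathbb A_b$ denote this learner for $A=\mathcal X$.

**Proof of part (b).** In Lemma 6, take $W$ to be the sequences consistent with $\mathcal H$. This class is good and has VC dimension $d$, so (3) holds with $d$ in place of $D_b$. This gives the upper bound.

For the lower bound, use $d$ disjoint copies of Lemma 12, each with $\kappa$ equal to $1/d$ times the law $F$, budget $n'=\lceil4n/d\rceil$, and the all-zero center. Put any leftover mass on a noiseless point labeled zero. Flip one point in each copy independently.

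In each copy, the probability that the learner labels it correctly using at most $n'$ queries there is at most $1/2$, since the other copies can be simulated. At most $d/4$ copies receive more than $n'$ queries. So at least $d/4$ copies are mislabeled in expectation. The excess risk is at least $\Phi_F(n')/400\ge\Phi_F(n/d)/2000$. ∎

**Proof of part (a).** Combining the learners $\mathbb A_b$ by Lemma 7 gives the rate $O(\Phi_P(n))$. Now suppose $\int\gamma^{-1}d\mu<\infty$. We will find a set $A$ of vanishing mass outside which $h^\star$ is known, using a variant of the shattering technique of Hanneke (2012).

Fix $b\ge b^\star(P)$. An *experiment* draws a batch with pattern class $W$, a sample $S\sim\mu^k$, and $m$ further points labeled by $h^\star$. It *succeeds* if $W$ contains the $m$ labeled points joined with every labeling of $S$. Its success probability $a_{k,m}$ decreases to a limit $a_k$ as $m\to\infty$. We have $a_0\ge3/4$, and $a_k=0$ for $k>D_b$. Fix the largest $k$ with $a_k>0$.

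After a success, let $\Lambda(x)$ be the list of labels $y$ for which success persists when $(x,y)$ is appended. Then
$$\mathbf E[\mu(|\Lambda|=2)\mid\text{success}]=a_{k+1,m}/a_{k,m}\to0.$$

Call $\Lambda$ *valid* if $h^\star(x)\in\Lambda(x)$ for $\mu$-almost every $x$. Extend the labeled sample to an infinite sequence. The event that every prefix succeeds has probability $a_k$. Prepending an independent point $(X,h^\star(X))$ can only shrink this event, but does not change its probability. So on this event $\Lambda$ is almost surely valid. Hence $\mathbf P(\Lambda\text{ is valid}\mid\text{success})\ge a_k/a_{k,m}\to1$.

The learner imitates these experiments. It first runs $\mathbb A_b$ with $\lfloor\sqrt n\rfloor$ labels, obtaining $g$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbf E\mu(g\ne h^\star)\le\Big(\mathbf E\,\mathrm{exc}(g)\int\gamma^{-1}d\mu\Big)^{1/2}=O(n^{-1/4}).$$
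It then runs $m=\lceil n^{1/10}\rceil$ experiments with $g$ in place of $h^\star$. It keeps the list from the first success, or $\Lambda\equiv\{0,1\}$ if there is none. With probability $1-o(1)$, all $m^2$ substituted labels are correct and some experiment succeeds. So the list is valid with probability $1-o(1)$, and $\mathbf E\mu(|\Lambda|=2)=o(1)$.

Repeat the whole construction independently $\lfloor\sqrt n/2\rfloor$ times. Say that $y$ is *supported* at $x$ if it belongs to more than two thirds of the lists. Let $A$ be the set where both labels are supported. At each point of $A$, more than a third of the lists contain both labels, so $\mathbf E\mu(A)=o(1)$.

Outside $A$, predict the supported label if there is one. With probability $1-e^{-\Omega(\sqrt n)}$, more than two thirds of the lists are valid, and these predictions then equal $h^\star$ almost everywhere. Spend the remaining half of the budget on $A$. By (3), the expected excess risk is at most
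$$e^{-\Omega(\sqrt n)}+\frac{O(D_b)}n\,\mathbf E\int_A\gamma^{-1}d\mu=o(1/n),$$
because $\gamma^{-1}$ is integrable and $\mathbf E\mu(A)\to0$.

Add these learners, for all pairs $(b,k)$, to the list in Lemma 7. Items 1 and 2 of that lemma give both claims for a single learner. ∎

Theorem 2(a) and (F1) give the upper bounds in item 4 of Theorem 1, and Theorems 8 and 13 give the lower bounds. This completes the proof of Theorem 1.

## 10. Conclusions and Future Directions

The optimal learning curve in active learning is determined by the category of the class and the distribution of the margin. For classes that permit bisection, the costs $\tau_k^{-2}$ of successive halvings add up. For classes that require scanning, the cost is governed by the average of $1/\gamma$, truncated at $\sqrt n$.

Two questions remain. Our learner for the bisection rate uses $F$. Lemma 7 lets it adapt to any countable family of envelopes, but we do not know whether one learner attains $B_F$ for all $F$ at once. Also, our learners read very many unlabeled examples, and it is open how many are needed for the optimal rates.
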